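# Identification of Costs and Dynamics from Equilibria of Linear-quadratic Dynamic Non-cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much equilibrium play must be observed before a player of an infinite-horizon discrete-time linear-quadratic game can be predicted against new opponents. The plant is assumed controllable, with invertible state matrix and independent inputs. State and own-input weights are positive definite, cross weights are positive semidefinite, and feedback laws are observed exactly. Let there be $n$ states and $m$ inputs, of which the player owns $m_i$. With known dynamics, $\lceil m/m_i\rceil$ equilibria against generic opponents determine a generic cost up to transformations that preserve every best response. For $n\ge m(m-1)/2$, no smaller number does. With unknown dynamics and $2m_i\le m$, the best responses alone also determine the system matrices, up to a common sign. If in addition $n\ge\max\{5m,m(m-1)/2\}$, the number of responses needed for a generic model lies between $\lceil (n+2m)/m_i\rceil$ and this number plus nine.

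## 1. Introduction

Dynamic games describe several decision makers who steer one system toward different goals [1]. In the inverse problem, their behavior is given and their costs are sought. The purpose is usually prediction. For instance, one fits a cost to a human who shares control with a machine [2] in order to learn what the human will do once the machine is retuned.

Inverse linear-quadratic (LQ) control goes back to Kalman [3], and its solutions are known to be non-unique [4], [5]. For LQ games, the set of costs that explain one equilibrium is described in [6], and for multiplicative noise in [7]. Martirosyan and Cao [8] propose a model-based and a model-free algorithm for finding an *equivalent* game, meaning one that shares the observed equilibrium. They also show that weights on the opponents' inputs can be traded against state weights without disturbing that equilibrium. This leaves open whether the recovered game predicts anything else. For finite-horizon games, [9] bounds the loss when identified costs are used on nearby dynamics.

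Ambiguity can be reduced by varying the environment. In entropy-regularized decision processes this identifies rewards under rank conditions [10], [11]. Varying the other agent is studied for finite cooperative Markov games in [12] and for normal-form games in [13], and [14] asks what variation identifies payoffs in a dynamic game. What optimal actions for known rewards reveal about a transition kernel is examined in [15]. To our knowledge, the number of observations needed in an LQ game has not been determined, nor whether its best responses reveal the dynamics.

In this work we treat both questions under Assumption 1 below. Let player $i$ own $m_i$ of the $m$ inputs of a system with $n$ states.

- With known dynamics, $\lceil m/m_i\rceil$ generic observations determine all best responses of the player, whatever $n$ is. This holds for every cost if $2m_i\le m$, and for almost every cost otherwise. The number is optimal when $n\ge m(m-1)/2$ and the cross weights are positive definite. For $N$ players with equally many inputs it equals $N$.
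- Two games have the same best responses exactly when their dynamics agree up to sign and their costs agree up to scaling and a quadratic form of potential shaping [16].
- With unknown dynamics, $2m_i\le m$ and $n\ge\max\{5m,m(m-1)/2\}$, we find the number of feedback laws that identifies a generic model to within nine. No trajectories or probing signals are used.

Section 2 introduces the games and states two problems. Section 3 treats known dynamics and Section 4 treats unknown dynamics. Section 5 contains an example, and Section 6 lists open questions.

## 2. Problem formulation

This section defines best responses and says what it means to identify a player.

*Notations*: $P>0$ and $P\ge0$ denote positive definiteness and semidefiniteness. A matrix is stable if its eigenvalues lie in the open unit disc. Semicolons stack blocks vertically. "Almost every" (a.e.) refers to Lebesgue measure.

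We use standard facts on semialgebraic sets [17]. Sets defined by polynomial inequalities and quantifiers are semialgebraic, and such a set is null exactly when its dimension is not full. If all nonempty fibres of a semialgebraic map have dimension at most (at least) $a$, then its domain has dimension at most (at least) $a$ plus that of its image. We also use the *one-instance principle*: if a homogeneous linear system depends rationally on parameters, its solution space has the smallest possible dimension for a.e. parameter.

### 2.1. LQ discrete time dynamic games

Consider $N\ge2$ players with dynamics and costs

$$x(t+1)=Ax(t)+\sum_{j=1}^N B_ju_j(t),\qquad u_j=-K_jx\in\mathbb R^{m_j},\quad x\in\mathbb R^n,\tag{1}$$

$$J_i=\sum_{t=0}^\infty\Big(x^\top Q_ix+\sum_{j=1}^N u_j^\top R_{ij}u_j\Big).\tag{2}$$

Put $B=[B_1,\dots,B_N]$ and $m=\sum_j m_j$. The following is assumed throughout.

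**Assumption 1.** $A$ is invertible, $B$ has full column rank, and $(A,B)$ is controllable. The weights satisfy $Q_i>0$, $R_{ii}>0$ and $R_{ij}\ge0$.

A Nash equilibrium (NE) is a stabilizing profile $(K_1,\dots,K_N)$ at which no player can lower its cost, from any initial state, by a change of its own law that preserves stability.

Fix a player $i$ and order the inputs so that $B=[B_i,\ C]$. Write

$$p=m_i,\quad q=m-p,\quad Q=Q_i,\quad R=R_{ii},\quad S=\operatorname{diag}(R_{ij})_{j\ne i}.$$

We call $\omega=(A,B,Q,R,S)$ a *model* of the player. The set of models with the given dimensions is $\Omega$. The opponents' laws are stacked in $L\in\mathbb R^{q\times n}$, and $A_L=A-CL$.

Let $\mathcal D_\omega$ be the set of $L$ for which $(A_L,B_i)$ is stabilizable. By Heymann's lemma [18], for each nonzero $b\in\operatorname{Im}B$ some feedback makes $(A-BK,b)$ controllable. Hence $(A_L,B_i)$ is controllable for one $L$, and therefore for a.e. $L$.

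For $L\in\mathcal D_\omega$ the player has a unique best response [19]. It is the only gain $K$ for which $F=A_L-B_iK$ is stable and

$$P=Q+L^\top SL+K^\top RK+F^\top PF,\qquad RK=B_i^\top PF\tag{3}$$

has a symmetric solution $P$. The optimal cost is $x^\top Px$. We denote these matrices by $K_\omega(L)$, $F_\omega(L)$ and $P_\omega(L)$. Every NE supplies one pair $(L,K_\omega(L))$.

### 2.2. The inverse problem

**Definition 1.** Two models are *strategically equivalent* if

$$(A',B')=\pm(A,B),\quad Q'=cQ+X-A^\top XA,\quad R'=cR,\quad S'=cS\tag{4}$$

for some $c>0$ and some symmetric $X$ with $XB=0$.

Such models have the same best response to every $L$, because $P'=cP+X$ solves (3). They therefore give the same NE against any opponents.

The pair $(c,X)$ is determined by the two models. Indeed, $X=A^\top XA$ and $XB=0$ imply $X=F^\top XF$ for a stable $F$, so $X=0$. Each equivalence class thus has dimension $\nu=1+\binom{n-m+1}{2}$, and we put

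$$d=\dim\Omega-\nu=n(n+2m)-\binom m2+\sum_{j=1}^N\binom{m_j+1}{2}-1.\tag{5}$$

**Definition 2.** Laws $L_1,\dots,L_k\in\mathcal D_\omega$ *identify the model* $\omega$ if every model with the same responses to them is strategically equivalent to $\omega$. They *identify the cost* if this holds among models with the same $(A,B)$.

**Problem formulation 1.** Given $(A,B)$, find how many observed responses identify the cost.

**Problem formulation 2.** Given nothing but feedback laws, decide whether the model can be identified, and from how many responses.

## 3. Problem 1: Model-based identification

In this section the dynamics are known. We prove three lemmas, then the upper and lower bounds, and finally pass from best responses to equilibria.

### 3.1. Model-based algorithm

The first lemma lets us transfer a property from one choice of laws, however extreme, to almost every choice.

**Lemma 1.** *Fix models $\omega,\omega'$ and let $\mathcal D=\mathcal D_\omega\cap\mathcal D_{\omega'}$.*

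*(a) Let $\varphi(L_1,\dots,L_k)$ be a polynomial in the entries of $K$ and $P$ for the two models at $L_1,\dots,L_k$, and in their derivatives with respect to the model. If $\varphi$ vanishes on a set of positive measure, it vanishes on $\mathcal D^k$.*

*(b) Every $\lambda\in(-1,1)$ is a limit of eigenvalues of matrices $F_\omega(L)$ with $L\in\mathcal D$.*

*Proof.* Put $Q_L=Q+L^\top SL>0$ and consider the pencil

$$\mathcal P_L(z)=\begin{pmatrix}0&A_L-zI&B_i\\ zA_L^\top-I&Q_L&0\\ zB_i^\top&0&R\end{pmatrix}.$$

For $L\in\mathcal D_\omega$, its eigenvalues in the open disc are those of $F$, and their deflating subspace is spanned by $(P;I;-K)$ [20].

If $|z|=1$ and $(\mu;x;u)$ lies in the kernel, then

$$x^*Q_Lx+u^*Ru=x^*\mu-z(A_Lx+B_iu)^*\mu=0.$$

So $x=u=0$, and $\mu\ne0$ is possible only if $\bar z$ is an uncontrollable eigenvalue of $(A_L,B_i)$. Hence $\det\mathcal P_L\not\equiv0$ for every $L$. Moreover, the pencil has eigenvalues on the unit circle only on the closed set $\mathcal U_\omega$ of laws with an uncontrollable eigenvalue of modulus one.

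We claim that $\mathcal U_\omega$ has codimension at least two. For $L\in\mathcal U_\omega$ there are a row $\eta\neq0$ and $|\lambda|=1$ with

$$\eta B_i=0,\qquad \eta CL=\eta(A-\lambda I).\tag{6}$$

Controllability of $(A,B)$ gives $\eta C\ne0$. There are three cases.

- If $\lambda=\pm1$, take $\eta$ real. Up to scale it has $n-p-1$ parameters, and (6) imposes $n$ conditions on $L$.
- If $\lambda$ is not real and the real and imaginary parts of $\eta C$ are independent, there are $2(n-p-1)+1$ real parameters and $2n$ conditions.
- Otherwise, scale $\eta$ so that $\eta C$ is real. Its imaginary part $\zeta$ satisfies $\zeta B=0$, and the imaginary part of (6) determines its real part from $(\zeta,\lambda)$. Up to scale there are $n-m$ parameters, and there are $n$ conditions.

This proves the claim, so the complement of $\mathcal U_\omega\cup\mathcal U_{\omega'}$ is connected. On this complement, the spectral projector for the disc is analytic in the model and in $L$. It has rank $n$ because $\mathcal D$ is dense. Thus $\varphi$ is locally a quotient of analytic functions whose denominator does not vanish on $\mathcal D^k$. The identity theorem gives (a).

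For (b), take a real $\eta$ with $\eta B_i=0$ and $\eta C\ne0$, and solve (6) for $L_*$ with the given $\lambda$. Then $\det\mathcal P_{L_*}(\lambda)=0$. As $L\to L_*$ within $\mathcal D$, a root of $\det\mathcal P_L$ tends to $\lambda$, and this root is an eigenvalue of $F_\omega(L)$. ∎

The extreme laws we use have high gain, and we treat them by a rescaling familiar from high-gain feedback [21]. For $\Delta\in\mathbb R^{p\times n}$ with $\Delta B_i$ invertible, put

$$T=B_i(\Delta B_i)^{-1},\qquad \Pi=I-T\Delta .$$

Then $\Pi$ projects onto $\ker\Delta$ along $\operatorname{Im}B_i$. Fix a nonzero $J\in\mathbb R^{q\times p}$ and write $A_0=A-CL_0$. Call $(L_0,\Delta)$ *admissible* if $\Delta B_i$ is invertible and $(\Pi A_0,\Pi CJ)$ is stabilizable.

**Lemma 2.** *For every model, a.e. pair is admissible. For an admissible pair there are $c_1,c_2,\epsilon>0$ with the following property. If $G\in\mathbb R^{p\times p}$ is invertible and $\|G^{-1}\|\le\epsilon$, then $L=L_0+JG\Delta$ lies in $\mathcal D_\omega$ and*

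$$c_1\big(|x|^2+|JG\Delta x|^2\big)\le x^\top P_\omega(L)x\le c_2\big(|x|^2+|JG\Delta x|^2\big).\tag{7}$$

*If $J$ has rank $p$, then*

$$\lim_{\tau\to\infty}K_\omega(L_0+\tau J\Delta)\,x=(\Delta B_i)^{-1}\Delta A_0x\qquad\text{for }x\in\ker\Delta.\tag{8}$$

*The constants and the convergence are uniform on a neighborhood of the model.*

*Proof.* Take $L_0$ with $(A_0,B_i)$ controllable. Suppose $\eta\ne0$, $\eta\Pi A_0=\lambda\eta$, $\eta\Pi CJ=0$ and $|\lambda|\ge1$. Then $\zeta=\eta\Pi$ is nonzero and annihilates $[B_i,\ CJ]$, which has rank at least $p+1$. The row $\zeta(A_0-\lambda I)=\lambda\eta T\Delta$ is nonzero by controllability, and it lies in the row space of $\Delta$.

Up to the scale of $\zeta$, the pair $(\zeta,\lambda)$ has at most $n-p-1$ complex parameters. Containing a given nonzero row is a condition of codimension $n-p$ on the row space of $\Delta$. So a.e. $\Delta$ is admissible.

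Now choose $\Phi$ with $\Pi A_0-\Pi CJ\Phi$ stable. With $y=JG\Delta x$, the dynamics are $x^+=A_0x-Cy+B_iu_i$. Put $\xi=\Pi(A_0x-Cy)$ and apply the linear feedback

$$u_i=(\Delta B_i)^{-1}\big(G^{-1}\Phi\xi-\Delta(A_0x-Cy)\big).$$

It gives

$$x^+=(I+TG^{-1}\Phi)\xi,\quad y^+=J\Phi\xi,\quad \xi^+=(\Pi A_0-\Pi CJ\Phi+\Pi A_0TG^{-1}\Phi)\xi .$$

For small $\|G^{-1}\|$ the last recursion is exponentially stable, uniformly in $G$ and in nearby models. Hence $x$, $u_i$ and the opponents' input $-L_0x-y$ are bounded by a fixed decaying exponential times $|x(0)|+|y(0)|$. This proves stabilizability and the upper bound.

Every policy costs at least a constant times $|x(0)|^2+|u_i(0)|^2+|x(1)|^2$. Since $Cy(0)=A_0x(0)+B_iu_i(0)-x(1)$ and $C$ is injective, the lower bound follows.

Finally, for $G=\tau I$ and $x\in\ker\Delta$, (3) and (7) give

$$c_1\tau^2|J\Delta Fx|^2\le (Fx)^\top P(Fx)\le x^\top Px\le c_2|x|^2 .$$

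Here $\Delta Fx=\Delta(A_0-B_iK)x$, so (8) follows. ∎

The limit (8) does not depend on the cost. Against a high-gain opponent the player must keep $\Delta x$ near zero, and the way it does so exposes the dynamics. This will be used in Section 4.

The next lemma describes the changes of $Q$ and $S$ that go unnoticed in $k$ observations.

**Lemma 3.** *Let $k=\lceil m/p\rceil$ and $A_s=A-CL_s$. For a.e. $(L_1,\dots,L_k)$, the only symmetric solutions of*

$$\tilde Q+L_s^\top\tilde SL_s=X_s-A_s^\top X_sA_s,\qquad X_sB_i=0,\qquad s=1,\dots,k,\tag{9}$$

*are $\tilde S=0$, $X_s=X$, $\tilde Q=X-A^\top XA$ with $XB=0$.*

*Proof.* The listed matrices always solve (9), so one instance suffices. Since $(k-1)p\ge q$, we can define $J_s\in\mathbb R^{q\times p}$ by $[J_2,\dots,J_k]=[I_q,\ 0]$. Take $L_s=L_1+J_s\Delta$ for $s\ge2$, and put

$$Y_s=X_s-X_1,\qquad E=\tilde SL_1-C^\top X_1A_1,\qquad W=\tilde S+C^\top X_1C .$$

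Subtracting the first equation from the $s$-th gives

$$Y_s-A_s^\top Y_sA_s=\Delta^\top\Gamma_s+\Gamma_s^\top\Delta,\qquad \Gamma_s=J_s^\top E+\tfrac12J_s^\top WJ_s\Delta .\tag{10}$$

We show that each of the following two statements holds for a.e. $(L_1,\Delta)$. A pair satisfying both is the required instance.

*(i) Equation (10) and $Y_sB_i=0$ force $Y_s=0$.* We have $\Delta\Pi=0$, $Y_s\Pi=Y_s$ and $A_s\Pi=A_1\Pi$. Multiplying (10) by $\Pi^\top$ and $\Pi$ therefore yields

$$Y_s=(A_1\Pi)^\top Y_s(A_1\Pi).$$

It suffices to find one pair with $A_1\Pi$ nilpotent. Take $(A_1,B_i)$ controllable. By the Brunovský form [18], it is feedback equivalent to $p$ chains of delays. Let $\Delta$ read the first register of each chain. Then $\Delta B_i$ is invertible, and for some $K_0$ the matrix $A_1-B_iK_0$ is nilpotent and annihilated by $\Delta$. Thus $\Pi A_1=A_1-B_iK_0$ is nilpotent, and so is $A_1\Pi$.

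*(ii) The equations $X_1B_i=0$ and $\Delta^\top\Gamma_s+\Gamma_s^\top\Delta=0$, $s\geq 2$, force $\tilde S=0$ and $X_1B=0$.* Again one instance suffices. Let $D=\operatorname{diag}(1,\dots,q)$, choose $\Lambda$ with $\Lambda B_i=0$ and $\Lambda C=D$, and put

$$L_1=(I+D)^{-1}\Lambda A,\qquad \Delta=B_i^\top A_1 .$$

Then $L_1=\Lambda A_1$ and $A=(I+C\Lambda)A_1$. So $A_1$ is invertible and $\Delta$ has full row rank.

The equations imply that every $\Gamma_s$, and hence $E$, vanishes on $\ker\Delta$. Also $E=(\tilde S\Lambda-C^\top X_1)A_1$ vanishes on $\operatorname{Im}(A_1^{-1}B_i)$, which is a complement of $\ker\Delta$. Therefore $E=0$, so that $C^\top X_1=\tilde S\Lambda$ and $W=\tilde S(I+D)$.

Since $W$ is symmetric, $\tilde S$ commutes with $D$ and is diagonal. The equations now read $J_s^\top WJ_s=0$, so the diagonal of $W$ vanishes. Hence $\tilde S=0$ and $C^\top X_1=0$. ∎

For an observed pair $(L,K)$, the equations (3) are linear in the weights and $P$, as in [6]. This gives the following procedure.

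> **Algorithm 1: Model-based identification**
>
> 1. Observe the responses of player $i$ to $k=\lceil m/m_i\rceil$ laws $L_1,\dots,L_k$.
> 2. Write (3) for each observation, with common unknown weights $(Q',R',S')$ and separate symmetric unknowns $P'_1,\dots,P'_k$.
> 3. Return any solution with $Q'>0$, $R'>0$ and block-diagonal $S'\ge0$.

### 3.2. Correctness and optimality

**Theorem 1.** *Fix $(A,B)$.*

*(a) Let $k=\lceil m/p\rceil$. If $2p\le m$, then for every cost, a.e. choice of $k$ laws identifies the cost. If $2p>m$, the same holds for every $R,S$ and a.e. $Q$. In these cases every symmetric solution of Step 2 has the form (4) with $c\in\mathbb R$.*

*(b) For any $p$, two costs whose responses agree on a set of laws of positive measure are strategically equivalent.*

*Proof.* For a.e. $L$ the matrix $A_L$ is invertible. Then so is $F$, because (3) gives $A_L=(I+B_iR^{-1}B_i^\top P)F$. Suppose $(Q',R',S',P')$ satisfies (3) with the same $(L,K)$. Then

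$$B_i^\top P'=R'KF^{-1}=R'R^{-1}B_i^\top P .$$

Symmetry of $B_i^\top P'B_i$ is a discrete-time form of a condition in [4]. It says that $\hat R=R^{-1/2}R'R^{-1/2}$ commutes with

$$M(L)=R^{-1/2}B_i^\top P_\omega(L)B_iR^{-1/2}.$$

We need two facts about $M$.

First, apply (7) with $G=\tau I$ and a matrix $J$ whose only nonzero entry is in position $(1,1)$. Let $v^\top$ be the first row of $\Delta B_iR^{-1/2}$. As $\tau\to\infty$, the form $M(L)$ is unbounded but stays bounded on $v^\perp$. Hence

$$M(L)/\|M(L)\|\to vv^\top/|v|^2 .\tag{11}$$

By Lemma 2, a dense set of vectors $v$ arises in this way.

Second, under the hypotheses of (a), some $M(L)$ has distinct eigenvalues. If $2p\le m$, take $J$ of rank $p$ and $G=\operatorname{diag}(\tau,\tau^2,\dots,\tau^p)$. By (7) and the min-max principle, the eigenvalues are within constant factors of $\tau^2,\tau^4,\dots,\tau^{2p}$, so they are distinct for large $\tau$. If $2p>m$, fix $R$, $S$ and $L\in\mathcal D_\omega$. The matrices $P$ that give a repeated eigenvalue form a proper algebraic set. By (3), $Q$ is a rational function of $P$, so the corresponding $Q$ form a null set.

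To prove (a), choose $L_1$ such that $M(L_1)$ has distinct eigenvalues. By (11), choose $L_2$ such that $M(L_2)$ has no zero entry in the eigenbasis of $M(L_1)$. Only scalar matrices commute with both. This property is the nonvanishing of a minor, so by Lemma 1(a) it holds for a.e. $(L_1,L_2)$. Since $k\ge2$, we get $R'=cR$.

Now subtract $c$ times the true solution from the solution of Step 2. The second equation in (3) shows that $X_s=P_s'-cP_\omega(L_s)$ satisfies $X_sB_i=0$. The first becomes (9), with $\tilde Q=Q'-cQ$ and $\tilde S=S'-cS$. Lemma 3 gives (4).

For (b), Lemma 1(a) shows that the responses agree on all of $\mathcal D_\omega$. By continuity, $\hat R$ commutes with every $M(L)$. By (11) it commutes with every $vv^\top$, so it is scalar. The previous paragraph now applies. ∎

**Theorem 2.** *Let $S>0$. Suppose that $k=1$, or that $n\ge\binom m2$ and $k<\lceil m/p\rceil$. For any $L_1,\dots,L_k\in\mathcal D_\omega$ there is another cost with the same responses to these laws and a different response to a.e. law.*

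*Proof.* Consider (9) with $\tilde S$ block-diagonal, and let $n_S\ge1$ be the number of its free entries. Counting unknowns and equations, the solution space has dimension at least

$$\binom{n+1}2+n_S-k\Big(pn-\binom p2\Big).$$

The solutions listed in Lemma 3 have dimension $\binom{n-m+1}2$. There are other solutions whenever

$$k\Big(pn-\binom p2\Big)<mn-\binom m2+n_S .$$

This holds for $k=1$ because $p<m\le n$. It also holds when $kp\le m-1$ and $n\ge\binom m2$.

Each $X_s$ solves a Stein equation with the stable matrix $F_\omega(L_s)$, so it is determined by $(\tilde Q,\tilde S)$. An unlisted solution therefore has $(\tilde Q,\tilde S)\ne(X-A^\top XA,0)$ for all $X$ with $XB=0$.

For small $\epsilon\ne0$, the cost $(Q+\epsilon\tilde Q,R,S+\epsilon\tilde S)$ satisfies Assumption 1. It solves (3) at each $L_s$ with the same gain and with $P_\omega(L_s)+\epsilon X_s$. It is not strategically equivalent to the true cost, and Theorem 1(b) completes the proof. ∎

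**Remark 1.** Theorem 2 covers all laws, so choosing them adaptively does not help. Theorem 1(b) also shows that every nontrivial exchange of cross weights against state weights in [8, Proposition 1] changes the response to a.e. law.

**Remark 2.** High gains occur only in the proofs. The observed laws may be drawn from any open set, however small.

### 3.3. Observations from Nash equilibria

In an NE the opponents choose $L$ themselves. We now show that generic opponents choose generic laws. Let $\theta_j$ denote the weights of player $j$. Consider $k$ games on one plant, in which player $i$ keeps $\theta_i$ and the opponents have weights $\theta_{-i}^{(1)},\dots,\theta_{-i}^{(k)}$.

**Proposition 1.** *Let $\mathcal Z$ be a semialgebraic null set of tuples $(\theta_i,L_1,\dots,L_k)$. For a.e. $(\theta_i,\theta_{-i}^{(1)},\dots,\theta_{-i}^{(k)})$, no choice of one NE from each game gives a tuple in $\mathcal Z$. In particular, for $k=\lceil m/p\rceil$ any such equilibria identify the cost. If $S>0$, equilibria exist whenever the opponents' weights are close to $\theta_i$.*

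*Proof.* At an NE with value matrices $P_j$ we have

$$A=\Big(I+\sum_jB_jR_{jj}^{-1}B_j^\top P_j\Big)F.$$

So $F$ is invertible, and the state weights are rational functions of the $P_j$ and the input weights. Call the NE *simple* if each matrix

$$M_j=K_jF^{-1}B_j=R_{jj}^{-1}B_j^\top P_jB_j$$

has distinct eigenvalues. These eigenvalues are real. Failure of simplicity is a proper algebraic condition on the $P_j$ and the input weights, which range over a space of the same dimension as the space of games. Hence a.e. game has only simple NE.

Fix a simple profile. Through the Stein equation, $P_j$ and the input weights are linear coordinates for $\theta_j$. Optimality of $K_j$ reads

$$B_j^\top P_j-R_{jj}K_jF^{-1}=0 .$$

These $m_jn$ equations are independent. Indeed, $P_j\mapsto B_j^\top P_j$ has range $\{Y: YB_j\text{ is symmetric}\}$. Also $R_{jj}\mapsto R_{jj}M_j-M_j^\top R_{jj}$ maps onto the skew-symmetric matrices, as one sees by diagonalizing $M_j$.

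The pair $(\theta_i,L)$ determines the profile. So the opponents' weights that make it a simple NE have codimension at least $qn$. The weights that produce a tuple in $\mathcal Z$ through simple NE thus have dimension at most

$$\dim\mathcal Z+k(\dim\theta_{-i}-qn)<\dim\theta_i+k\dim\theta_{-i}.$$

This proves the first claim. The second follows from Theorem 1, taking for $\mathcal Z$ the tuples that fail to identify the cost.

For existence, give all players the weights $\theta_i$. The jointly optimal gain is then an NE. At this gain the derivative of $P$ with respect to the joint gain vanishes. The stationarity conditions therefore have the invertible derivative $\dot K\mapsto(\operatorname{diag}(R,S)+B^\top PB)\dot K$, and the implicit function theorem applies. ∎

## 4. Problem 2: Model-free identification

The model-free method of [8] injects probing inputs and records trajectories. Here the data consist only of pairs $(L,K_\omega(L))$. The results therefore also apply when $(A,B)$ is the player's own, possibly mistaken, picture of the plant.

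### 4.1. Recovery of the dynamics

**Theorem 3.** *Let $2p\le m$. Two models whose responses agree on a set of laws of positive measure are strategically equivalent.*

*Proof.* By Lemma 1(a), the responses agree on $\mathcal D_\omega\cap\mathcal D_{\omega'}$. Fix $J$ of rank $p$. Almost every $(L_0,\Delta)$ is admissible for both models, and comparing the limits (8) gives

$$\Delta\big(A'-C'L_0-B_i'(\Delta B_i)^{-1}\Delta A_0\big)\Pi=0 .$$

By continuity, this holds for all $L_0$ and all $\Delta$ with $\Delta B_i$ invertible. For $x\neq 0$ the opponents' input $-L_0x$ is arbitrary. Thus, for these $\Delta$,

$$\Delta x=0,\quad\Delta(Ax+Bu)=0\quad\Longrightarrow\quad\Delta(A'x+B'u)=0 .\tag{12}$$

The case $x=0$ is included by continuity, since $\ker\Delta\ne0$.

Take $x=0$ and $Bu\notin\operatorname{Im}B_i$. Among the $\Delta$ that annihilate $Bu$, those with $\Delta B_i$ invertible are dense. So (12) gives $B'u\in\mathbb R\,Bu$. This holds for a dense set of $u$, and hence $B'=aB$ for a scalar $a\ne0$.

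Next take $x\notin\operatorname{Im}B_i$ and any $\Delta$ with $\Delta x=0$ and $\Delta B_i$ invertible. Choose $u$ with $\Delta(Ax+Bu)=0$. Then (12) gives $\Delta(A'-aA)x=0$. The same density argument shows that $(A'-aA)x\in\mathbb R\,x$. Hence $A'=aA+bI$ for a scalar $b$.

The closed loops now satisfy $F_{\omega'}(L)=aF_\omega(L)+bI$, and both are stable. By Lemma 1(b), the map $\lambda\mapsto a\lambda+b$ sends $[-1,1]$ into itself. Exchanging the models shows that its inverse does too. Therefore $b=0$ and $a=\pm1$.

Changing the sign of $(A',B')$ does not affect responses, so Theorem 1(b) finishes the proof. ∎

**Corollary 1.** *Two games with the same dimensions that satisfy Assumption 1 have the same best responses for all players if and only if $(A',B')=\pm(A,B)$ and*

$$Q_i'=c_iQ_i+X_i-A^\top X_iA,\qquad R'_{ij}=c_iR_{ij}\qquad\text{for all }i,j,$$

*with $c_i>0$, $X_i$ symmetric and $X_iB=0$.*

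*Proof.* Sufficiency was noted after Definition 1. For necessity, a player with the fewest inputs has $2m_i\le m$, so Theorem 3 determines the plant up to sign. Then apply Theorem 1(b) to each player. ∎

### 4.2. The number of observations

To count observations we need a finite version of the argument based on (12). Put $U_0=[I_n,\ 0]$ and $U_1=[A,\ B]$, both of size $n\times(n+m)$.

**Lemma 4.** *Let $2p\le m$, $n\ge5m$ and $k_1=\lceil n/p\rceil+\lceil m/p\rceil+4$. For a.e. $(A,B)$ and a.e. pairs $(L_{0,s},\Delta_s)$, put $V_s=[L_{0,s},\ 0,\ I_q]$. Then every solution $(Z,\alpha_s,\beta_s,\gamma_s)$ of the matrix equations*

$$\Delta_sZ=\alpha_s\Delta_sU_0+\beta_s\Delta_sU_1+\gamma_sV_s,\qquad s=1,\dots,k_1,\tag{13}$$

*has $Z\in\operatorname{span}\{U_0,U_1\}$.*

*Proof.* The system always has the two-dimensional family of solutions $Z=aU_0+bU_1$, $\alpha_s=aI$, $\beta_s=bI$, $\gamma_s=0$. We need one instance with no others.

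In this instance $U_1$ and $V_s\in\mathbb R^{q\times(n+m)}$ may be arbitrary. To see this, note that one such instance gives the conclusion for generic $(U_1,\Delta_s,V_s)$. A generic $V_s$ can be brought to the stated form by adding a left multiple of $\Delta_sU_1$ and multiplying on the left by an invertible matrix. Neither step changes the dimension of the solution space.

Let $e_j$ be the coordinate rows of $\mathbb R^n$, indexed modulo $n$. Take $U_1=[\Sigma,\ 0]$, where $e_j\Sigma=e_{j+p}$. In all the choices below, $(\Delta_sU_0;\Delta_sU_1;V_s)$ has full row rank, so $Z$ determines the other unknowns.

*The first $\lceil n/p\rceil$ equations.* For $0\le h<\lceil n/p\rceil$, let $\Delta$ have rows $e_{hp},\dots,e_{hp+p-1}$. Let $V$ have rows $[e_j,\ 0]$ for $hp+2p\le j<hp+2p+q$. Then (13) gives $Z=[Z_0,\ 0]$, where row $j$ of $Z_0$ is supported in columns $j-p+1,\dots,j+m+p-1$. The matrices $I$ and $\Sigma$ lie in the same cyclic band. Each column of the band has fewer than $m+2p$ entries.

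*The remaining equations.* Put $r=\lceil m/p\rceil+2$. Then $rp\ge m+2p$ and $2rp\le 2m+6p\le n$. Choose $\Lambda\in\mathbb R^{rp\times n}$ such that any $rp$ of its columns are independent and $(\Lambda;\Lambda\Sigma)$ has full row rank. Both conditions are generic. The second is met, for example, by alternate blocks of $p$ coordinate rows.

Use $V=[0,\ 0,\ I_q]$ and $\Delta=\Xi\Lambda$ for the following $r+2$ matrices $\Xi\in\mathbb R^{p\times rp}$:

- the $r$ block rows of $I_{rp}$;
- $[I,\dots,I]$;
- $[I,\ N_1,\ N_2,\ 0,\dots,0]$, where $N_1=\operatorname{diag}(1,\dots,p)$ and $N_2$ has all entries one.

The last $q$ columns of (13) give $\gamma_s=0$. The first $r$ choices give $\Lambda Z_0=\alpha\Lambda+\beta\Lambda\Sigma$ with $\alpha,\beta$ block-diagonal. The other two give $\Xi\alpha=\alpha_s\Xi$ and $\Xi\beta=\beta_s\Xi$. These force the diagonal blocks of $\alpha$ to be equal and to commute with $N_1$ and $N_2$. So $\alpha=aI$, and likewise $\beta=bI$.

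Thus $\Lambda(Z_0-aI-b\Sigma)=0$. Each column of $Z_0-aI-b\Sigma$ has at most $rp$ nonzero entries, so it vanishes. ∎

**Theorem 4.** *Let $2p\le m$.*

*(a) Every model is identified by a.e. choice of $d+1$ laws, with $d$ as in (5).*

*(b) If $n\ge5m$, then a.e. model is identified by a.e. choice of*

$$k=\lceil n/p\rceil+2\lceil m/p\rceil+7\le\lceil (n+2m)/p\rceil+9$$

*laws.*

*(c) If $n\ge\binom m2$ and $k<\lceil(n+2m)/p\rceil$, then any fixed $k$ laws identify only a null set of models.*

*Proof.* (a) We use a dimension argument in the spirit of Sontag [22]. Fix $\omega$, and let $\mathcal V$ be a nonempty semialgebraic set of models not equivalent to it. By Theorem 3, each $\omega'\in\mathcal V$ agrees with $\omega$ on a set of laws of dimension less than $qn$. The agreeing pairs $(\omega',L)$ therefore have dimension less than $\dim\mathcal V+qn$. So for a.e. $L$, the part of $\mathcal V$ consistent with the response to $L$ has smaller dimension than $\mathcal V$.

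The inequivalent models consistent with any data form a union of classes of dimension $\nu$. This set is empty once its dimension is below $\nu$. Starting from $\dim\Omega=d+\nu$, this takes at most $d+1$ laws.

(b) For $\mathbf L=(L_1,\dots,L_{k-3})$, let $f_{\mathbf L}(\omega)=(K_\omega(L_s))_s$. We first show that

$$\operatorname{rank}Df_{\mathbf L}(\omega)\ge d-2\qquad\text{for a.e. }(\omega,\mathbf L).\tag{14}$$

Take a model $\omega_o$ with $S>0$ whose plant is as in Lemma 4, and fix $J$ of rank $p$. Choose $k_1$ admissible pairs $(L_{0,s},\Delta_s)$ for which Lemma 4 holds. Choose $\lceil m/p\rceil$ further laws for which Theorem 1(a) holds. The total is $k-3$.

Let $f_\tau(\omega)$ consist of the responses to $L_{0,s}+\tau J\Delta_s$, restricted to $\ker\Delta_s$, together with the responses to the further laws. By Lemma 2, $f_\tau$ converges uniformly near $\omega_o$ to a smooth map $f_\infty$, whose first $k_1$ components are given by (8).

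Consider a vector in the kernel of $Df_\infty(\omega_o)$, with plant component $Z=[\dot A,\ \dot B]$. Differentiating the right side of (8) shows that $\Delta_sZ$ vanishes on the common kernel of $\Delta_sU_0$, $\Delta_sU_1$ and $V_s$. This is (13), so $Z$ lies in a space of dimension two. If $Z=0$, differentiating (3) at the further laws shows that the cost component solves Step 2 of Algorithm 1. By Theorem 1(a), it then lies in a space of dimension $\nu$. The kernel thus has dimension at most $\nu+2$, and the rank is at least $d-2$.

Choose a small $(d-2)$-dimensional disc centered at $\omega_o$ and a linear map $\pi$ onto $\mathbb R^{d-2}$ such that $\pi f_\infty$ is a diffeomorphism of the disc onto its image. By uniform convergence and invariance of the Brouwer degree, the image of the disc under $\pi f_\tau$ contains a ball for large $\tau$. By Sard's theorem, $Df_\tau$ has rank at least $d-2$ at some point of the disc.

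Hence the models that satisfy the rank bound for some $\mathbf L$ are dense. They form a semialgebraic set, so they have full measure. For each of them, Lemma 1(a) gives the bound for a.e. $\mathbf L$. This proves (14).

Now fix $\mathbf L$ such that the bound holds for a.e. $\omega$. The values of $f_{\mathbf L}$ whose fibres have dimension at least $\nu+3$ form a set of dimension at most $d-3$. By the rank bound, its preimage has empty interior and is therefore null. So the fibre through a.e. model has dimension at most $\nu+2$. By the argument in (a), three more generic laws remove all inequivalent models.

(c) Here $kp\le n+2m-1$, and (5) gives $kpn<d$. The map from models to their $k$ responses has locally constant rank outside a null set, and this rank is at most $kpn$. Its fibres there have dimension at least $d+\nu-kpn>\nu$. They cannot lie in one equivalence class. ∎

**Remark 3.** For a.e. plant, the tuples $(\theta_i,L_1,\dots,L_k)$ at which (b) fails form a semialgebraic null set. Proposition 1 therefore applies. Under the hypotheses of (b), for a.e. plant and a.e. weights, any $k$ equilibria taken one from each game identify the model.

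## 5. Example

The following example can be checked by hand. Let $N=2$, $A=I_2$, $B_1=(1,0)^\top$ and $B_2=(0,1)^\top$. Suppose the observed NE is

$$K_1=\begin{pmatrix}\tfrac12&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&\tfrac12\end{pmatrix}.$$

Normalize $R_{11}=1$. By (3), the costs of player 1 that explain this NE are exactly

$$Q_1=\operatorname{diag}(\tfrac12,\rho),\qquad R_{12}=\sigma,\qquad \rho>0,\quad\sigma\ge0 .$$

All of them give equivalent games in the sense of [8]. Now let player 2 switch to $L=(1\ \ 0)$. Two of these costs respond as follows.

| $(\rho,\sigma)$ | $P$ | Response of player 1 |
|---|---|---|
| $(1/4,\ 1/2)$ | $\begin{pmatrix}3&-1\\-1&1\end{pmatrix}$ | $(1,\ -1/4)$ |
| $(3/2,\ 1/6)$ | $\begin{pmatrix}5&-3\\-3&4\end{pmatrix}$ | $(4/3,\ -1/2)$ |

Conversely, let $(\kappa_1,\kappa_2)$ be the response to this second law, and put $h=(1-\kappa_1-\kappa_2)^{-1}$. Step 2 of Algorithm 1 gives

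$$\rho=h\kappa_2^2,\qquad \sigma=h(\kappa_1+\kappa_2)(\kappa_1+2\kappa_2)+2\kappa_2-\tfrac12 .$$

Thus $\lceil m/m_1\rceil=2$ observations determine the normalized cost, including the weight on the opponent's input.

## 6. Conclusions

Under Assumption 1, the best responses of an LQ game determine its dynamics up to sign and its costs up to scaling and shaping. With known dynamics, $\lceil m/m_i\rceil$ generic observations identify a generic cost, and this is optimal for $n\ge m(m-1)/2$. If also $2m_i\le m$ and $n\ge5m$, not knowing the dynamics raises the generic count to $\lceil(n+2m)/m_i\rceil$ plus at most nine.

These results concern exact feedback laws. They give no bound on sensitivity to noise, and Theorem 4 does not come with an efficient algorithm. The exact counts for small $n$ remain open, as does recovery of the dynamics from a single player who owns more than half of the inputs. It would also be interesting to know whether several equilibria of one fixed game can replace equilibria against different opponents.
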